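# Impacts of Consumer Heterogeneity on Monotone Aggregation and Weighted Winrate

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a population of consumers who each pick among AI models with some error. Donahue and Raghavan showed that when everyone follows the Bradley–Terry–Luce (BTL) rule at one temperature, improving a model can lower welfare. They also proposed a score, weighted winrate, to steer producers. But consumers are not all equally careful. This raises two questions: which populations always benefit from better models, and for which populations does weighted winrate give good equilibria?

We show that the two questions have the same answer. For BTL, Gaussian, or any other light-tailed errors, welfare is monotone in every market exactly when inverse temperature has a nonincreasing density. This is also exactly when the price of anarchy of weighted winrate equals 2. For every other population, we determine the worst harm that improvements can cause in large markets, and the exact price of anarchy. The price of anarchy always lies between $1+\rho$ and $2\rho$, where $\rho$ is the largest factor by which improving models can reduce welfare.

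## 1 Introduction

A consumer with access to many AI models has to decide which one to trust on each task, and will sometimes decide badly. Donahue and Raghavan [3] draw two lessons from this. First, welfare is *non-monotone*: a poor model that improves becomes easier to mistake for a good one. Second, producers who chase winrate tend to build the wrong models, and they behave better when each win is weighted by the value it delivers.

Their analysis uses a single level of noise. A real market mixes careful users with hurried ones, and a router can randomize its own temperature. One might expect mixing to change little, since every BTL consumer can be hurt by an improvement. However, a given improvement hurts some consumers and helps others. Our work asks when these effects balance, and what the balance means for competing producers.

**Contributions.** Section 2 describes a population by the fraction $S(s)$ of consumers whose inverse temperature exceeds $s$. Everything turns on how far $S$ is from its greatest convex minorant, which describes an "ironed" population.

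In Section 4, we show that welfare is monotone in every market if and only if $S$ is convex, and we give sharp bounds on the harm otherwise. We also show that in *every* large market, the worst that improvements can do is to lower welfare to that of the ironed population.

In Section 5, we compute the exact price of anarchy of weighted winrate for every population. It is the same for all light-tailed error distributions, and it is finite precisely when non-monotonicity is bounded by a constant factor. In Section 6, we show that monotone populations remove the one exception in the model replacement guarantee of [3]. Section 7 works through examples.

## 2 Model

**Task structure:** There are $N\ge2$ models and $T$ tasks. A *market* is a vector $v\in\mathbb R_+^N$ listing the models' values on one task. Every model answers every task. We write $v\le w$ when $w$ weakly improves every model.

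**Aggregation:** A consumer with *precision* $s>0$ picks the model maximizing $sv_i+\epsilon_i$ and receives $v_i$. The errors $\epsilon_i$ are i.i.d. with mean zero and continuous distribution function $F$. Centered Gumbel errors give BTL at temperature $\beta=1/s$. The natural scale of the errors is
$$m_N=\mathbb E\max_{i\le N}\epsilon_i .$$
It equals $\log N$ for BTL and is asymptotic to $\sqrt{2\log N}$ for standard Gaussian errors.

**Definition 1 (Light-tailed).** Errors are *light-tailed* if $\bar F=1-F$ is everywhere positive and $\bar F(cx)/\bar F(x)\to0$ as $x\to\infty$, for every $c>1$.

Gumbel, Gaussian, logistic and Laplace errors all qualify. Our upper bounds do not need this assumption.

**Populations:** A *population* is a probability measure $\mu$ on precisions in $(0,\infty)$, with survival function $S(s)=\mu((s,\infty))$. Let $p_i(v)$ be the probability that a consumer drawn from $\mu$ picks model $i$. Welfare on the task is
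$$u_\mu(v)=\sum_i v_i\,p_i(v).$$
It is *monotone* if $v\le w$ implies $u_\mu(v)\le u_\mu(w)$. Note that $S$ is convex exactly when $\mu$ has a nonincreasing density.

**Definition 2 (Ironing).** Let $\check S$ be the greatest convex minorant of $S$ on $[0,\infty)$. The *ironed population* $\check\mu$ is the one with survival function $\check S$. With the convention $0/0=1$, set
$$\delta=\sup_{s>0}\frac{S(s)-\check S(s)}{s},\qquad \rho=\sup_{s\ge0}\frac{S(s)}{\check S(s)} .$$

The ironed population is well defined. Indeed, $\check S$ tends to zero, and it is continuous at $0$ with value 1 because $S(\eta)(1-s/\eta)^+\le\check S(s)\le1$ for every $\eta>0$. The conditions $\delta=0$, $\rho=1$ and "$S$ is convex" are equivalent.

**Producer incentives:** Producer $i$ builds a model $x_i$ from a compact menu $\mathcal A_i\subset\mathbb R_+^T$. Menus are arbitrary, so they cover the value budgets of [3] as well as caps and comparative advantage. Write $x_{\cdot t}$ for the resulting market on task $t$. The *weighted winrate* of producer $i$ and total welfare are
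$$\pi_i(x)=\sum_t x_{i,t}\,p_i(x_{\cdot t}),\qquad W(x)=\sum_t u_\mu(x_{\cdot t})=\sum_i\pi_i(x).$$

A *coarse correlated equilibrium* is a distribution over profiles $x$ under which no producer gains in expectation by switching to a fixed model. This includes all pure and mixed Nash equilibria. The *price of anarchy* $\mathrm{PoA}(\mu)$ is the supremum of $\max_xW(x)/\mathbb E\,W$ over all $N$, $T$, menus and such equilibria.

## 3 Related work

**Non-monotonicity in aggregation:** The setting, the notion of monotonicity and weighted winrate come from [3]. That paper proves that separable choice functions are not monotone, and it constructs a monotone one from pairwise gaps. Transportation research knows the phenomenon as the stochastic assignment paradox [14, 18]. Logit models with heterogeneous precision are standard [4], and Sandomirskiy et al. [13] give them an axiomatic foundation.

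The closest mathematical work concerns risk measures. With Gumbel errors, one consumer's welfare is the Esscher premium of the empirical distribution of $v$. Averaging over a uniform precision gives the exponential premium, known in reinforcement learning as mellowmax [1]. Goovaerts et al. [6] and Mu et al. [7] characterize monotone statistics that are additive over independent sums as mixtures of exponential premiums. The BTL case of our Theorem 1 is essentially a translation of their results, and we do not claim it as new. However, additivity is special to Gumbel errors, and those results neither measure the failure of monotonicity nor involve producers. To our knowledge, Theorem 1 for other errors is new, and Theorems 2–5 are new even for BTL.

**Strategic competition:** Vetta [15] bounds the price of anarchy by 2 in valid utility games with monotone submodular welfare. Related bounds hold for competing content creators [17] and users of generative AI [10]. In Yao et al. [17], the Gumbel noise counts as utility, which makes welfare monotone automatically. Here noise is a mistake, and we determine what replaces the constant 2. Wei et al. [16] and Raman et al. [11] study equilibria among model providers under other objectives.

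**Techniques:** We borrow ironing from Myerson [8] and the concentration of maxima from Gnedenko [5]. Treating a large block of options as one option with a deterministic bonus is the idea behind Derrida's random energy model [2]. Smoothness, cyclic lower-bound games and their duality come from Roughgarden [12] and Nadav and Roughgarden [9].

## 4 Heterogeneity and consumer welfare

We begin with welfare on a single task, leaving incentives aside. Proofs are in Appendix A.

**Monotone populations:** Our first result identifies the populations that better models never hurt.

**Theorem 1.** *If $S$ is convex, then $u_\mu$ is monotone and convex, for every error distribution and every $N$. If $S$ is not convex and errors are light-tailed, then $u_\mu$ is non-monotone for all sufficiently large $N$.*

For intuition, let $P_i(s)$ be the winrate of model $i$ among consumers of precision $s$. With smooth errors, raising $v_i$ changes their welfare at rate $\frac{d}{ds}[sP_i(s)]$. Since $sP_i(s)$ starts at zero and stays nonnegative, losses to careful consumers are covered by gains to less careful ones. A nonincreasing density gives those gains at least as much weight. Large markets can concentrate gains and losses near any precision, so nothing weaker suffices.

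**The size of the harm:** Theorem 2 shows that the worst loss is the product of a population term and an error term.

**Theorem 2.** *For every error distribution, every $N$ and all $v\le w$,*
$$u_\mu(v)-u_\mu(w)\le\delta\,m_N\qquad\text{and}\qquad u_\mu(v)\le\rho\,u_\mu(w).$$
*For light-tailed errors both bounds are sharp, including when $\delta$ or $\rho$ is infinite:*
$$\lim_{N\to\infty}\ \sup_{v\le w}\frac{u_\mu(v)-u_\mu(w)}{m_N}=\delta,\qquad \lim_{N\to\infty}\ \sup_{v\le w}\frac{u_\mu(v)}{u_\mu(w)}=\rho .$$

Theorem 2 concerns the worst starting market. A consumer would rather know how low welfare can fall from the market she actually faces. The ironed population answers this for all markets at once.

**Theorem 3.** *For every error distribution and every market $v$, we have $\inf_{w\ge v}u_\mu(w)\ge u_{\check\mu}(v)$. If errors are light-tailed and $1-S(s)=O(s)$ as $s\to0$, then, uniformly over $v\in\mathbb R_+^N$,*
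$$\inf_{w\ge v}u_\mu(w)=u_{\check\mu}(v)+o(m_N).$$

The condition at zero holds, for example, if precision has a bounded density or is bounded away from zero.

Theorem 3 also shows that ironing is an asymptotically optimal repair. Suppose a router may sacrifice accuracy in any way it likes in order to become monotone. Its welfare $\tilde u\le u_\mu$ then satisfies $\tilde u(v)\le\inf_{w\ge v}u_\mu(w)$. Drawing its precision from $\check\mu$ meets this bound up to $o(m_N)$ in every market.

**The role of light tails:** The converse in Theorem 1 needs an assumption on the errors.

**Lemma 1.** *There are errors with a polynomial tail, and a population with non-convex $S$, for which $u_\mu$ is monotone for every $N$.*

## 5 Incentivizing model creation

We now let all producers choose their models strategically. Proofs are in Appendix B.

**Winrate:** Plain winrate has an unbounded price of anarchy for every population, even with two producers. Let producer 2 have value zero everywhere, and let producer 1 choose between $(1,\dots,1)$ and $(V,0,\dots,0)$. Since $p_1(1,0)>1/2$, the first model has the higher winrate once $T$ is large, whatever $V$ is. It gives welfare at most $T$, while the second gives at least $V/2$.

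**Weighted winrate and monotonicity:** As a warm-up, we link these two notions for a much wider class of choice functions. Following [3], call a choice function *substitutable* if raising one model's value never raises another model's winrate.

**Lemma 2.** *Fix $N$ and a continuous substitutable choice function with welfare $u$. Let $\rho_N=\sup_{v\le w}u(v)/u(w)$. The price of anarchy of weighted winrate with $N$ producers lies between $\rho_N$ and $2\rho_N$. The lower bound holds for every score that is nondecreasing in the producer's own values.*

Thus weighted winrate is within a factor of two of the best leaderboard that never penalizes improvement.

**The exact price of anarchy:** For populations we can close the gap in Lemma 2. The answer is a quantitative form of the convexity inequality for $S$.

**Definition 3 (Admissible).** A pair $(\kappa,\gamma)\in[1,\infty)^2$ is *admissible* if, for all $0\le a<b$ and $0<\theta<1$,
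$$S\big(\theta a+(1-\theta)b\big)\ \le\ \kappa\theta\,S(a)+\min\{\kappa(1-\theta),\gamma\}\,S(b).\tag{1}$$

**Theorem 4.** *For every population and all light-tailed errors,*
$$\mathrm{PoA}(\mu)=\inf\{\kappa+\gamma:(\kappa,\gamma)\text{ is admissible}\},$$
*where $\inf\emptyset=\infty$. The upper bound holds for every error distribution. The lower bound holds for pure Nash equilibria of games with at most two models per menu.*

For intuition, picture a specialist that would be found by all consumers with precision above $\theta a+(1-\theta)b$ if every other model were useless. A large block of mediocre models attracts the consumers above $a$ and hides the specialist from those below $b$. The consumers above $b$ are either served by rival specialists already, or would reward its entry. These are the two terms in the minimum. The theorem says that these three-tier markets are the only obstructions.

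**Corollary 1.** *For light-tailed errors, $1+\rho\le\mathrm{PoA}(\mu)\le2\rho$. In particular, the following are equivalent:*

1. *Precision has a nonincreasing density.*
2. *Welfare is monotone in every market.*
3. *The price of anarchy of weighted winrate equals 2.*

## 6 Incentivizing model replacement

In the replacement setting of [3], two producers each make an infinitesimal improvement on the task where their score has the largest derivative. Ties are broken by a common rule. *Instantaneous welfare* is the sum of the two resulting derivatives of welfare.

With a single BTL temperature, weighted winrate can do worse than winrate, but only in the non-monotone regime [3]. Theorem 5, proved in Appendix C, shows that for monotone populations this cannot happen.

**Theorem 5.** *Suppose consumers follow BTL, precision has finite mean, and $S$ is convex. For any two models and any number of tasks, weighted winrate gives at least as much instantaneous welfare as winrate.*

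## 7 Examples

The table applies Theorems 2 and 4 to several populations. Its entries hold for all light-tailed errors and are checked in Appendix D.

| Distribution of precision | $\delta$ | $\rho$ | PoA |
|---|---|---|---|
| Uniform on $[0,1]$, exponential, or half-normal | $0$ | $1$ | $2$ |
| Uniform on $[\alpha,1]$, $0<\alpha<1$ | $1$ | $\frac1{1-\alpha}$ | $1+\frac1{1-\alpha}$ |
| Geometric, $S(s)=q^{\lfloor s\rfloor}$, $0<q<1$ | $1-q$ | $1/q$ | $2/q$ |
| Constant, equal to $1/\beta$ | $\beta$ | $\infty$ | $\infty$ |

**Tightness:** The second and third rows attain the two ends of Corollary 1 for every $\rho>1$. The second row also shows that removing the least careful consumers can worsen the guarantee without bound.

**A single temperature:** For the BTL consumer of [3], ironing gives a precision uniform on $[0,1/\beta]$. Theorem 3 then reads
$$\inf_{w\ge v}u_\mu(w)=\beta\log\Big(\frac1N\sum_i e^{v_i/\beta}\Big)+o(\log N).$$
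So mellowmax is, asymptotically, the part of BTL welfare that is safe from improvements. With a single temperature, or any finite mixture of temperatures, no bound on the price of anarchy is independent of $N$.

## 8 Future directions

**Our contributions:** We have shown that one feature of a population, the distance of $S$ from convexity, determines both how much better models can hurt consumers and how well weighted winrate performs in equilibrium.

**Future directions:** Our upper bounds hold at every market size, but our lower bounds use large markets. The exact answers for a fixed $N$ remain open. The lower bound in Theorem 4 also uses producer-specific menus, and structured menus may allow better guarantees. Other extensions include abstention and a characterization for heavy-tailed errors. Finally, $S$ is an empirical object, and it would be useful to estimate it from leaderboard votes.

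## A Proofs for Section 4

We will use that, for $s>0$, $\check S(s)$ is the infimum of $S(s)$ and the chord values $\theta S(a)+(1-\theta)S(b)$ with $0\le a<s<b$ and $s=\theta a+(1-\theta)b$.

### A.1 Envelopes

An *envelope* is a function on $[0,\infty)$ of the form
$$\phi(s)=\phi(0)+\sum_k d_k(s-s_k)^+,$$
with finitely many terms and $d_k,s_k\ge0$. We write $\phi'$ for its left derivative and set $\langle\phi,H\rangle=\sum_kd_kH(s_k)$. This pairing is linear and monotone in $H$, and $\langle\phi,S\rangle=\int\phi'\,d\mu$.

A market $v$ gives the random envelope $\phi_v(s)=\max_i(sv_i+\epsilon_i)$. Let $\Phi_v=\mathbb E\phi_v$. For fixed $s>0$ the maximizer is almost surely unique, and $\phi_v'(s)$ is its value. By Fubini's theorem,
$$u_\mu(v)=\mathbb E\langle\phi_v,S\rangle.\tag{2}$$

The last piece of $\phi_v$ has intercept $\phi_v(0)-\sum_kd_ks_k$. This intercept is the largest error among the best models, so its mean is nonnegative. Hence, writing $\mathrm{id}(s)=s$,
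$$\mathbb E\langle\phi_v,\mathrm{id}\rangle\le m_N.\tag{3}$$

**Lemma 3.** *Let $H:[0,\infty)\to[0,1]$ be continuous, convex and tend to zero. Let $\psi,\phi$ be envelopes with $\psi(0)=\phi(0)$ and $\psi\le\phi$ on the closure of $\{H>0\}$. Then $\langle\psi,H\rangle\le\langle\phi,H\rangle$.*

*Proof.* The function $h=-H'$ is nonnegative and nonincreasing, and $H(s)=\int_s^\infty h$. For $\lambda>0$, the set $\{h>\lambda\}$ is an interval from $0$ to some $r_\lambda$, which is either $0$ or in the closure of $\{H>0\}$. Therefore
$$\langle\phi,H\rangle=\int_0^\infty\phi'(s)h(s)\,ds=\int_0^\infty\big(\phi(r_\lambda)-\phi(0)\big)\,d\lambda.\tag{4}$$
The same formula holds for $\psi$, and we compare integrands. ∎

### A.2 Large markets

Let $M_k=\max_{i\le k}\epsilon_i$. Then $m_1=0$, and
$$0\le m_{k+1}-m_k=\mathbb E(\epsilon_{k+1}-M_k)^+\le m_2 .$$
Consequently, for $c\in[0,m_N]$, the largest $k\le N$ with $m_k\le c$ has $m_k\ge c-m_2$. Call this index $k(c)$.

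**Lemma 4.** *For light-tailed errors, $m_N\to\infty$, $m_{\lceil N/4\rceil}/m_N\to1$, and*
$$e_N:=\mathbb E\max_{k\le N}|M_k-m_k|=o(m_N).$$

*Proof.* Choose $b_n$ with $\bar F(b_n)=1/n$, so that $b_n\to\infty$. Fix $c>1$. Then $n\bar F(cb_n)\to0$ and $n\bar F(b_n/c)\to\infty$.

For large $x$ we have $\bar F(2x)\le\bar F(x)/4$. Summing over dyadic intervals gives $\int_x^\infty\bar F\le2x\bar F(x)$. Hence
$$\mathbb E(M_n-cb_n)^+\le2cb_n\,n\bar F(cb_n)=o(b_n).$$
Separating $\epsilon_1$ from the other errors gives
$$\mathbb E(b_n/c-M_n)^+\le(b_n+\mathbb E|\epsilon_1|)\,e^{-(n-1)\bar F(b_n/c)}=o(b_n).$$
So $M_n/b_n\to1$ in $L^1$, which gives $m_n\sim b_n$ and $\max_{k\le N}\mathbb E|M_k-m_k|=o(m_N)$. Also, $n\bar F(b_n/c)\to\infty$ implies $b_{\lceil n/4\rceil}>b_n/c$ for large $n$. This proves the first two claims.

For the third, fix $J$ and put $k_j=k(jm_N/J)$ for $0\le j\le J$. Since $M_k$ and $m_k$ are both nondecreasing,
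$$\max_{k\le N}|M_k-m_k|\le\max_{j}|M_{k_j}-m_{k_j}|+m_N/J+m_2 .$$
Take expectations, let $N\to\infty$, and then let $J\to\infty$. ∎

Next we construct the three-tier markets. Fix $0<a<b$ that are not atoms of $\mu$, fix $\theta\in(0,1)$, and let $s=\theta a+(1-\theta)b$. Put $V=m_N/s$ and $n_N=k\big((1-\theta)b\,m_N/s\big)$. Since $(1-\theta)b<s$, Lemma 4 gives $n_N<N/4$ for large $N$.

Let $v^*=(V,0,\dots,0)$. For a fixed integer $j\ge0$, let $v^{(j)}$ be a market with $j$ models of value $V$, a block of $n_N$ models of value $\theta V$, and all other models of value $0$. Model 1 is among those of value $0$.

**Lemma 5.** *For light-tailed errors, as $N\to\infty$:*

1. $\liminf u_\mu(v^*)/V\ge S(s)$.
2. $u_\mu(v^{(0)})/V\to\theta S(a)$.
3. $u_\mu(v^{(j)})/V\to\theta S(a)+(1-\theta)S(b)$ *for* $j\ge1$.
4. $p_1(V,v^{(j)}_{-1})\to S(b)/(j+1)$ *for* $j\ge0$.

*Proof.* Consider a consumer with precision $r$. By Lemma 4, the best score in each nonempty tier, divided by $m_N$, converges in probability. For the tiers of value $0$, $\theta V$ and $V$, the limits are
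$$1,\qquad \frac{(1-\theta)b+\theta r}{s},\qquad \frac rs .$$
The second exceeds the first exactly when $r>a$. The third exceeds the second exactly when $r>b$, and exceeds the first exactly when $r>s$. Integrate over $r$, using Fatou's lemma for (1) and dominated convergence for the rest. In (4), the $j+1$ top models share their winrate equally by symmetry. ∎

### A.3 Proofs of Theorems 1 and 2

If $v\le w$, then $\phi_v\le\phi_w$ with equality at $0$. By (2), Lemma 3 and $\check S\le S$,
$$u_{\check\mu}(v)\le u_{\check\mu}(w)\le u_\mu(w).\tag{5}$$
In particular, $u_\mu$ is monotone when $S=\check S$. It is then also convex by (4), because $\phi_v(r)$ is convex in $v$ and $\phi_v(0)$ does not depend on $v$.

The inequalities $S\le\check S+\delta\cdot\mathrm{id}$ and $S\le\rho\check S$, together with (2) and (3), give
$$u_\mu(v)\le u_{\check\mu}(v)+\delta m_N,\qquad u_\mu(v)\le\rho\,u_{\check\mu}(v).$$
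Combining these with (5) proves the upper bounds in Theorem 2.

For sharpness, let $w=(V,v^{(0)}_{-1})$. Then $w\ge v^*$, and $w$ is a permutation of $v^{(1)}$. By Lemma 5, the lower limits of the two suprema in Theorem 2 are at least
$$\frac{S(s)-\theta S(a)-(1-\theta)S(b)}{s}\qquad\text{and, if }S(s)>0,\qquad\frac{S(s)}{\theta S(a)+(1-\theta)S(b)} .$$
These bounds extend to all $0\le a<b$: shift $a,s,b$ to the right by $\eta$, avoiding atoms, and let $\eta\downarrow0$ using the right-continuity of $S$. Taking suprema over chords gives $\delta$ and $\rho$.

Finally, if $S$ is not convex then $\delta>0$, which gives the converse in Theorem 1. ∎

### A.4 Proof of Theorem 3

The lower bound is (5). For the upper bound, let $L=\sup_{s>0}(1-S(s))/s<\infty$. Then $\check S(s)\ge1-Ls$, so $\check S$ is $L$-Lipschitz. Fix $\eta>0$.

*Step 1: discretizing the population.* For a finite set $Q=\{0=q_0<\dots<q_J\}$, let $S_Q$ interpolate $S$ linearly between the points of $Q$ and stay constant after $q_J$. We claim that $Q$ can be chosen to contain no atoms and to satisfy
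$$S_Q(s)\le\check S(s)+\eta s\quad\text{for all }s\ge0.\tag{6}$$

Since $S$ is lower semicontinuous, the contact set $K=\{S=\check S\}$ is closed. The function $\check S$ is affine on each complementary interval, because otherwise replacing a short piece by its chord would give a larger convex minorant. The set $K$ contains $0$. It is also unbounded: otherwise $\check S$ would be affine, hence zero, on $[\max K,\infty)$, which would force $S=0$ there.

Choose $s_0>0$ so that the slope of $\check S$ varies by at most $\eta/2$ on $[0,2s_0]$. Choose $0<h\le s_0$ with $Lh\le\eta s_0/2$. Take a finite grid $0,h,2h,\dots$ extending beyond $2/\eta$. For each grid point, put in $Q$ the nearest points of $K$ weakly to its left and right.

Consecutive points of $Q$ either are within $h$ of each other or bound a complementary interval of $K$. In the second case, $S_Q=\check S$ between them. In the first case, $S_Q(s)-\check S(s)$ is at most $\eta s/2$ for $s<s_0$, and at most $Lh\le\eta s/2$ for $s\ge s_0$. Beyond $q_J$ we have $S_Q\le1\le\eta s/2$. So (6) holds with $\eta/2$.

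Now move the positive points of $Q$ slightly to the right, off the atoms. By right-continuity, the change in $S_Q$ is uniformly small, as is the change in its first slope. This proves (6).

*Step 2: a target envelope.* Fix a market with $v_1\ge\dots\ge v_N$. The function $\Phi_v$ is convex with slopes in $[0,v_1]$, and it satisfies $\Phi_v(0)=m_N$ and $\Phi_v(s)\ge sv_1$.

Let $\ell$ interpolate $\Phi_v$ linearly on $Q$ and continue with slope $v_1$. Then $\ell$ is an envelope and $\ell\ge\Phi_v$. Its pieces have intercepts in $[0,m_N]$ and slopes in $[v_1-m_N/q_1,\ v_1]$. Moreover,
$$\int\ell'\,d\mu=\mathbb E\Big[\int_0^{q_J}\phi_v'\cdot(-S_Q')\,ds+v_1S(q_J)\Big]=\mathbb E\langle\phi_v,S_Q\rangle\le u_{\check\mu}(v)+\eta m_N,\tag{7}$$
where the last step uses (6), (2) and (3).

*Step 3: realizing the target.* Define
$$w_k=\inf_{s>0}\frac{\ell(s)-m_k}{s}.$$
This is nonincreasing in $k$ and at most $v_1$. Since $\ell(s)\ge\Phi_v(s)\ge sv_k+m_k$, we have $w\ge v$.

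Let $\Lambda(s)=\max_k(sw_k+m_k)$, so that $\Lambda\le\ell$. For each piece $c+sy$ of $\ell$, the index $k=k(c)$ has $w_k\ge y$ and $m_k\ge c-m_2$. Hence $\Lambda\ge\ell-m_2$. Because $w$ is sorted, $\phi_w(s)=\max_k(sw_k+M_k)$. It follows that
$$|\Phi_w-\ell|\le e_N+m_2 .$$

Choose $\zeta>0$ so that $Z=\bigcup_{j\ge1}(q_j-\zeta,q_j]$ has $\mu(Z)\le\eta q_1$. For $s\notin Z$, the function $\ell$ is affine on $[s,s+\zeta]$ with slope $\ell'(s)$. By convexity,
$$\mathbb E\phi_w'(s)\le\frac{\Phi_w(s+\zeta)-\Phi_w(s)}{\zeta}\le\ell'(s)+\frac{2(e_N+m_2)}{\zeta}.$$
For $s\in Z$, we use $\mathbb E\phi_w'(s)\le v_1\le\ell'(s)+m_N/q_1$. Integrating and applying (7) gives
$$u_\mu(w)\le u_{\check\mu}(v)+2\eta m_N+2(e_N+m_2)/\zeta .$$
Neither $Q$ nor $\zeta$ depends on $v$ or $N$, so Lemma 4 completes the proof. ∎

### A.5 Proof of Lemma 1

Take $\bar F(x)=(1+x)^{-2}$ for $x\ge0$. Centering these errors does not change any choice, so we leave them nonnegative. Give precision the density $1/3$ on $(0,1)$ and $2/3$ on $(1,2)$. Then
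$$u_\mu(v)=\tfrac23\Phi_v(2)-\tfrac13\Phi_v(1)-\tfrac13\Phi_v(0).$$
Since $\partial_{v_i}\Phi_v(s)=sP_i(s)$, we get $\partial_{v_i}u_\mu=\tfrac43P_i(2)-\tfrac13P_i(1)$.

Now $P_i(s)=\mathbb E(1+Y_s^+)^{-2}$, where $Y_s=\max_{j\ne i}\big(s(v_j-v_i)+\epsilon_j\big)$. Nonnegativity of the errors gives $Y_2\le2Y_1$, so $P_i(2)\ge P_i(1)/4$. Hence $\partial_{v_i}u_\mu\ge0$. ∎

## B Proofs for Section 5

For two markets $v,v^*$, let
$$C(v,v^*)=\sum_iv_i^*\,p_i(v_i^*,v_{-i}).$$
Suppose that for all $v,v^*$,
$$u(v^*)\le\kappa\,u(v)+\gamma\,C(v,v^*).\tag{8}$$
Then the price of anarchy is at most $\kappa+\gamma$. Indeed, sum (8) over tasks, with $x^*$ optimal and $x$ drawn from an equilibrium, to get
$$W(x^*)\le\kappa\,\mathbb EW(x)+\gamma\sum_i\mathbb E\pi_i(x_i^*,x_{-i})\le(\kappa+\gamma)\,\mathbb EW(x).$$

### B.1 Proof of Lemma 2

Let $w$ be the coordinatewise maximum of $v$ and $v^*$. By substitutability, $w_ip_i(w)\le v_ip_i(v)$ when $w_i=v_i$, and $w_ip_i(w)\le v_i^*p_i(v_i^*,v_{-i})$ when $w_i=v_i^*$. Therefore
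$$u(v^*)\le\rho_Nu(w)\le\rho_N\big(u(v)+C(v,v^*)\big),$$
which is (8) with $\kappa=\gamma=\rho_N$.

For the lower bound, take any $v\le w$, a single task, and menus $\{v_i,w_i\}$. Under any score that is nondecreasing in the producer's own value, $w$ is an equilibrium. Weighted winrate is such a score, because substitutability makes $p_i$ nondecreasing in $v_i$. ∎

### B.2 The upper bound in Theorem 4

The main step is a deterministic inequality between envelopes.

**Lemma 6.** *Let $(\kappa,\gamma)$ be admissible. Let $\psi,\phi$ be envelopes with $\psi(0)=\phi(0)$, and let $U=\{\psi>\phi\}$. Then*
$$\int\psi'\,d\mu\le\kappa\int\phi'\,d\mu+\gamma\int_{\overline U}\psi'\,d\mu .$$

*Proof.* For $b>0$, let $H_b$ be the greatest convex minorant of $S\mathbf 1_{[0,b)}$. It is continuous, is at most $S$, and vanishes on $[b,\infty)$. Admissibility implies
$$S\le\kappa\check S\qquad\text{and}\qquad S\le\kappa H_b+\gamma S(b).\tag{9}$$
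The first inequality follows from (1) by taking the infimum over chords. The second is immediate at $0$ and on $[b,\infty)$. For $0<s<b$, consider a chord of $S\mathbf 1_{[0,b)}$ with endpoints $a<s<b'$. If $b'<b$, use the first term of the minimum in (1). If $b'\ge b$, use the second term and $S(b')\le S(b)$.

We induct on the number of components of $U$, which is finite. If $U$ is empty, then (9) and Lemma 3 give
$$\langle\psi,S\rangle\le\kappa\langle\psi,\check S\rangle\le\kappa\langle\phi,\check S\rangle\le\kappa\langle\phi,S\rangle .$$

Otherwise, let $(b,c)$ be the first component, where $0\le b<c\le\infty$. Let $x$ and $y$ be the slopes of $\psi$ and $\phi$ just to the right of $b$, so that $x>y$. Put
$$D=\int_{(0,b]}(\psi'-\kappa\phi')\,d\mu,\qquad \lambda=\min\{(\kappa-1)x,\ \kappa y+(\gamma-1)x\}.$$

*We claim that $D\le\lambda S(b)$.* This is trivial if $b=0$. If $b>0$, let $\hat\psi$ agree with $\psi$ up to $b$ and continue with slope $x$. Let $\hat\phi_x$ and $\hat\phi_y$ agree with $\phi$ up to $b$ and continue with slopes $x$ and $y$.

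Since $\hat\psi\le\hat\phi_x$ everywhere, the base case gives $D\le(\kappa-1)xS(b)$. Since $\hat\psi\le\hat\phi_y$ on $[0,b]$, the second part of (9) and Lemma 3 give
$$\langle\hat\psi,S\rangle\le\kappa\langle\hat\psi,H_b\rangle+\gamma xS(b)\le\kappa\langle\hat\phi_y,S\rangle+\gamma xS(b).$$
This rearranges to $D\le(\kappa y+(\gamma-1)x)S(b)$, and the claim follows.

*Suppose $c=\infty$.* On $(b,\infty)$ we have $\kappa\phi'+(\gamma-1)\psi'\ge\lambda$. Integrating this and using the claim proves the lemma.

*Suppose $c<\infty$.* Let $z=\psi'(c)$. Since $\psi-\phi$ decreases to zero at $c$, we have $x\le z<\phi'(c)$. Define four envelopes, each vanishing at $0$, by
$$\psi_1'=\min(\psi',z),\qquad \psi_2'=(\psi'-z)\mathbf 1_{(c,\infty)},$$
$$\phi_1'=\min(\phi',z),\qquad \phi_2'=(\phi'-z)\mathbf 1_{(c,\infty)}.$$
Then $\psi'=\psi_1'+\psi_2'$ and $\phi'\ge\phi_1'+\phi_2'$. The first pair satisfies:

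- On $(0,b]$: $\psi_1'=\psi'$ and $\phi_1'=\phi'$.
- On $(b,c]$: $\kappa\phi_1'+(\gamma-1)\psi_1'\ge\kappa y+(\gamma-1)x\ge\lambda$.
- On $(c,\infty)$: $\kappa\phi_1'-\psi_1'=(\kappa-1)z\ge\lambda$.

The claim therefore gives
$$\int\psi_1'\,d\mu\le\kappa\int\phi_1'\,d\mu+\gamma\int_{(b,c]}\psi_1'\,d\mu .$$
The difference $\psi_2-\phi_2$ is zero up to $c$ and equals $\psi-\phi$ afterwards. So $\{\psi_2>\phi_2\}=U\cap(c,\infty)$ has one fewer component. Apply the induction hypothesis to $(\psi_2,\phi_2)$ and add the two inequalities. ∎

Now apply Lemma 6 to $\psi=\phi_{v^*}$ and $\phi=\phi_v$, built from the same errors.

Suppose $s\in U$ and model $i$ is picked in $v^*$. Then $sv_i^*+\epsilon_i>sv_j+\epsilon_j$ for all $j$, so $i$ is also picked in $(v_i^*,v_{-i})$. Hence
$$\mathbb E\int_U\psi'\,d\mu\le C(v,v^*).$$

It remains to handle the boundary of $U$. For fixed $s>0$, scores belonging to different models are almost surely distinct, within and across the two markets. So if $\psi(s)=\phi(s)$, the same model is picked in both markets and has the same value in both. In that case $\psi=\phi$ near $s$. By Fubini's theorem, $\mu(\overline U\setminus U)=0$ almost surely.

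Taking expectations in Lemma 6 gives (8). Thus $\mathrm{PoA}(\mu)\le\kappa+\gamma$ for every admissible pair. ∎

### B.3 The lower bound in Theorem 4

Let $R$ be the price of anarchy over pure Nash equilibria of games with at most two models per menu. If $R=\infty$ there is nothing to prove. Otherwise, we find an admissible pair with $\kappa+\gamma=R$.

*Step 1: from markets to games.* Fix $N$. To each pair of markets $(v,v^*)$ associate the triple
$$(A,B,C)=\big(u_\mu(v),\ u_\mu(v^*),\ C(v,v^*)\big).$$
Take a finite list of pairs $(v^j,v^{*j})$, allowing repetitions, with $\sum_jC_j\le\sum_jA_j$. Create a task for each $j$ and each cyclic shift $\sigma\in\mathbb Z_N$. On task $(j,\sigma)$, producer $i$'s two models $x_i$ and $x_i^*$ have values $v^j_{i+\sigma}$ and $v^{*j}_{i+\sigma}$.

By symmetry, $\pi_i(x)=\sum_jA_j$ and $\pi_i(x_i^*,x_{-i})=\sum_jC_j$. So $x$ is a Nash equilibrium. Since $W(x)=N\sum_jA_j$ and $W(x^*)=N\sum_jB_j$, we conclude that
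$$\sum_jC_j\le\sum_jA_j\quad\Longrightarrow\quad\sum_jB_j\le R\sum_jA_j.\tag{10}$$

*Step 2: a multiplier.* Let
$$\gamma_N=\inf\Big\{\frac{RA-B}{A-C}\Big\},$$
where the infimum is over triples with $C<A$. By (10), $\gamma_N\ge0$. The pair $v=(1,\dots,1)$, $v^*=0$ has triple $(1,0,0)$, so $\gamma_N\le R$. We claim that every triple satisfies
$$B\le(R-\gamma_N)A+\gamma_NC.\tag{11}$$

For $C<A$ this is the definition of $\gamma_N$, and for $C=A$ it is (10). Now take a triple with $C'>A'$ and any triple with $C<A$. Apply (10) to lists containing these two in rational proportions increasing to $(A-C)/(C'-A')$. This gives
$$\frac{B'-RA'}{C'-A'}\le\frac{RA-B}{A-C}.$$
Taking the infimum on the right proves (11).

*Step 3: three-tier markets.* Pass to a subsequence with $\gamma_N\to\gamma$, and let $\kappa=R-\gamma\ge0$. Apply (11) to the pairs $(v^{(j)},v^*)$ of Lemma 5, for which $C=V\,p_1(V,v^{(j)}_{-1})$. Divide by $V$ and let $N\to\infty$.

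The case $j=0$ gives
$$S(s)\le\kappa\theta S(a)+\gamma S(b).$$
The cases $j\ge1$, followed by $j\to\infty$, give
$$S(s)\le\kappa\theta S(a)+\kappa(1-\theta)S(b).$$
Together these are (1), which extends to all $0\le a<b$ by right-continuity as in Appendix A.3.

Finally, take $a=0$ and $b\downarrow0$ in (1), so that $1\le\kappa\theta+\min\{\kappa(1-\theta),\gamma\}$. This gives $\kappa\ge1$, and letting $\theta\downarrow0$ gives $\gamma\ge1$. So $(\kappa,\gamma)$ is admissible. ∎

### B.4 Proof of Corollary 1

By (9), every admissible pair has $\kappa\ge\rho$, and by definition $\gamma\ge1$. If $\rho<\infty$, then $(\rho,\rho)$ is admissible, because $S(s)\le\rho\check S(s)$ and $\check S$ lies below every chord of $S$. This gives both bounds. They show that $\mathrm{PoA}(\mu)=2$ exactly when $\rho=1$, and Theorem 1 completes the equivalence. ∎

## C Proofs for Section 6

*Proof of Theorem 5.* On a task with values $v_A,v_B$, let $\Delta=v_A-v_B$. Producer $A$ has winrate
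$$P(\Delta)=\int(1+e^{-s\Delta})^{-1}\,d\mu(s).$$
This function is strictly increasing, and it is continuously differentiable because precision has finite mean.

Welfare is $v_B+\Delta P(\Delta)$. Its derivatives in $v_A$ and $v_B$ are $G(\Delta)$ and $1-G(\Delta)$, where $G=P+\Delta P'$. By the convexity in Theorem 1, $G$ is nondecreasing.

Under winrate, both producers rank tasks by $P'(\Delta)$. They pick the same task, so instantaneous welfare is $1$.

Under weighted winrate, their derivatives are $P+v_AP'$ and $1-P+v_BP'$, whose difference is $P+G-1$. Suppose $A$ picks a task with gap $\Delta_1$ and $B$ picks a task with gap $\Delta_2$. Adding their optimality conditions gives $(P+G)(\Delta_1)\ge(P+G)(\Delta_2)$. Since $P+G$ is strictly increasing, $\Delta_1\ge\Delta_2$. Instantaneous welfare is therefore
$$G(\Delta_1)+1-G(\Delta_2)\ge1.\qquad ∎$$

## D Calculations for Section 7

The first row follows from Theorem 1 and Corollary 1.

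**Uniform on $[\alpha,1]$.** Here $\check S(s)=(1-s)^+$, which gives $\delta=1$ and $\rho=1/(1-\alpha)$. By Corollary 1, it suffices to show that $(\rho,1)$ is admissible. The first branch of (1) holds by the definition of $\rho$, and it implies the second when $b\ge1$, since then $S(b)=0$. For $b<1$, use that $S$ is $\rho$-Lipschitz and $S(a)\ge1-a$:
$$S(s)-S(b)\le\rho\theta(b-a)\le\rho\theta S(a).$$

**Geometric.** Here $\check S$ interpolates the points $(n,q^n)$ linearly, which gives $\delta=1-q$ and $\rho=1/q$. Taking $a=0$, $b=1$ and $\theta\downarrow0$ in (1) forces $\gamma\ge1/q$. Since also $\kappa\ge\rho$, Corollary 1 gives $\mathrm{PoA}=2/q$.

**Finitely many temperatures.** Let $s_1$ be the largest precision. As $s\uparrow s_1$, we have $\check S(s)\le1-s/s_1\to0$, while $S(s)\ge\mu(\{s_1\})$. So $\rho=\infty$.

For a single precision $1/\beta$, we have $\check S(s)=(1-\beta s)^+$ and $\delta=\beta$. With centered Gumbel errors, $\Phi_v(s)=\log\sum_ie^{sv_i}$. Hence $u_{\check\mu}(v)=\beta\big(\Phi_v(1/\beta)-\Phi_v(0)\big)$, which is the mellowmax expression in Section 7.
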